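# REFLEXIVITY IS THE EXACT LIMIT FOR SCALARIZING ZERO DUALITY GAP OF CONVEX VECTOR PROBLEMS BOUNDED FROM BELOW

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible convex vector optimization problems, ordered by a closed cone with nonempty interior, whose linear scalarizations have finite Lagrange dual values. We determine the cones for which a strong zero duality gap always forces a zero duality gap for at least one scalarization. Among problems with an objective bounded from below or a metrizable constraint space, this happens exactly when the span of the dual cone is reflexive in its base norm. For every other cone we construct a counterexample with one continuous convex constraint and a closed characterizing set. In the same class, reflexivity also decides whether a weak zero duality gap is always inherited by some pair of scalarized objectives. If neither boundedness nor metrizability is assumed, the threshold for the strong zero duality gap is finite dimension.

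**Keywords:** *Characterizing set, linear scalarization, reflexivity, vector optimization, zero duality gap.*

## 1. Introduction

Duality theorems in vector optimization are often obtained from scalar ones, by composing the objective with a positive linear functional. Löhne (2011, Theorem 3.26) proved Lagrange duality in this way under a Slater condition, and Hernández *et al.* (2013) passed from that result to operator multipliers. In Hamel and Löhne (2014), again under a Slater condition, strong duality for a set-valued problem comes together with strong duality for its scalarizations. Dinh *et al.* (2020) and Long and Mo (2020) removed such conditions. The latter paper speaks of a *weak* zero duality gap when the primal and dual value sets meet, and of a *strong* one when they coincide. Its Theorems 1 and 2 characterize these properties by closure conditions on a characterizing set. These conditions do not say what happens to any individual scalarization.

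We study this question for the convex problem

$$\text{(VP)}\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\},$$

where $F$ and $G$ take values in locally convex spaces $Y$ and $Z$, and $Y$ is ordered by a closed convex cone $K$ with nonempty interior. The problem is assumed feasible, and all its scalarizations are assumed to have finite dual values. A nonzero element $y^*$ of the dual cone $K^+$ is called *exact* if the problem with objective $y^*\circ F$ has zero duality gap.

Our purpose is to find how far the theorems of Long and Mo can be strengthened towards scalar conclusions. The answer depends on the Banach space $V=K^+-K^+$ with its base norm. If $Y$ is a Banach space and $K$ is normal, then $V$ is just $Y^*$. For problems in which $F$ is bounded from below or $Z$ is metrizable, we prove the following dichotomy.

- If $V$ is reflexive, a weak zero duality gap is inherited by a problem with two scalarized objectives (Theorem 1). A strong zero duality gap holds if and only if every nonzero element of $K^+$ becomes exact after an arbitrarily small positive correction (Theorem 2).
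- If $V$ is not reflexive, some problem has a strong zero duality gap although no functional is exact. Another has a weak zero duality gap that no finite family of scalarized objectives inherits (Theorem 3).

Without boundedness or metrizability, a strong zero duality gap guarantees an exact functional precisely when $\dim V<\infty$ (Theorem 4). For objectives bounded on both sides, and a weak\* metrizable base of $K^+$, we determine when it guarantees that a generic functional is exact (Theorem 5).

The link between duality gaps and semicontinuity of value functions is classical (Rockafellar, 1974). Vinh *et al.* (2016) and Zălinescu (2022) studied the gap of a conic linear program as a function of its data, and showed that it vanishes under interiority conditions. Our positive results differ in that $K^+$ may have empty interior in $V$, and the exact functionals may form a meagre set. On the negative side, it is elementary that a nonreflexive dual space carries continuous concave functions that fail to be weak\* upper semicontinuous somewhere. Here the failure must occur at every point of a prescribed compact convex set, and it must come from a single constraint. We are not aware of earlier characterizations of this kind.

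Section 2 collects notation and three lemmas. Section 3 expresses the vector values through scalar ones and constructs problems with prescribed scalar values. Section 4 proves the dichotomy, and Section 5 treats linear problems and order bounded problems.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, $K\subsetneq Y$ is a closed convex cone, and $k_0\in\operatorname{int}K$ is fixed. We write $t_+=\max\{t,0\}$ and

$$K^+=\{y^*\in Y^*:\langle y^*,k\rangle\ge0\ \ \forall k\in K\},\qquad B=\{y^*\in K^+:\langle y^*,k_0\rangle=1\}.$$

Elements of $B$ are called *weights*. Every nonzero element of $K^+$ is a positive multiple of a weight, and $y\in K$ if and only if $\langle b,y\rangle\ge0$ for all $b\in B$.

The order interval $I=(-k_0+K)\cap(k_0-K)$ is a neighborhood of $0$. It is the unit ball of the seminorm $|y|=\sup_{b\in B}|\langle b,y\rangle|$. By the Alaoglu–Bourbaki and bipolar theorems, $B$ is weak\* compact and the polar of $I$ is $\mathbb U=\operatorname{conv}(B\cup-B)$. Thus $\mathbb U$ is the closed unit ball of the Banach space

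$$V=K^+-K^+,\qquad \|v\|=\sup_{y\in I}\langle v,y\rangle .$$

This is the *base norm* (Alfsen, 1971). On $K^+$ it equals $\langle\cdot,k_0\rangle$, and every $v\in V$ can be written as

$$v=a-a',\qquad a,a'\in K^+,\quad \|a\|+\|a'\|=\|v\|. \tag{1}$$

Another choice of $k_0$ gives an equivalent norm. If $Y$ is a Banach space and $K$ is normal, then $I$ is bounded, so $V=Y^*$ with an equivalent norm.

For $\emptyset\ne M\subset Y$, the weak infimum and weak supremum are

$$\operatorname{WInf}M=\operatorname{bd}(M+\operatorname{int}K),\qquad \operatorname{WSup}M=\operatorname{bd}(M-\operatorname{int}K),$$

provided the set in parentheses is not $Y$ (see Löhne, 2011, Corollary 1.48). Otherwise they are $\{-\infty_Y\}$ and $\{+\infty_Y\}$, respectively. Adjoining $-\infty_Y$ to $M$ does not change $\operatorname{WSup}M$.

For a concave function $h:B\to\mathbb R$ that is bounded from above, put

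$$\Phi_h(y)=\sup_{b\in B}\big(h(b)-\langle b,y\rangle\big),\qquad E(h)=\{y\in Y:\Phi_h(y)\le0\}.$$

The function $\Phi_h$ is convex, nonincreasing along $K$, and $1$-Lipschitz for $|\cdot|$. Since $\Phi_h(y+tk_0)=\Phi_h(y)-t$, we have

$$\operatorname{bd}E(h)=\{\Phi_h=0\},\qquad E(h)=\operatorname{bd}E(h)+\mathbb R_+k_0. \tag{2}$$

Let $\bar h$ be the weak\* upper semicontinuous (usc) hull of $h$ on $B$. Clearly $E(\bar h)=E(h)$. The first lemma is standard.

**Lemma 1.** *For $h$ as above, the following hold.*

(i) $\inf_{y\in E(h)}\langle y^*,y\rangle=\bar h(y^*)$ *for all $y^*\in B$.*

(ii) *If $V$ is reflexive and $h$ is norm usc at $y^*\in B$, then $\bar h(y^*)=h(y^*)$.*

*Proof.* (i) The inequality "$\ge$" follows from $E(h)=E(\bar h)$. Let $r>\bar h(y^*)$. Separating $(y^*,r)$ from the hypograph of $\bar h$, we find $y\in Y$ and $s,c\in\mathbb R$ with

$$s\,h(b)-\langle b,y\rangle\le c<sr-\langle y^*,y\rangle\qquad\forall b\in B.$$

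The choice $b=y^*$ shows that $s>0$, so we may take $s=1$. Then $y+ck_0\in E(h)$ and $\langle y^*,y+ck_0\rangle<r$.

(ii) The set $B$ is weakly compact in $V$, so its weak and weak\* topologies agree. By Mazur's theorem, the hypograph of $\bar h$ is the norm closure of the hypograph of $h$. □

The next lemma produces points of semicontinuity without using interior points. Its proof uses successive near-maximization, as in Brézis and Browder (1976).

**Lemma 2.** *Let $\Gamma\subset K^+$ be a norm closed convex cone and let $\kappa>0$ be such that*

$$\text{each } v\in V \text{ equals } a-a' \text{ for some } a,a'\in\Gamma \text{ with } \|a\|\le\kappa\|v\|. \tag{3}$$

*Let $h:K^+\to\mathbb R$ be bounded from above on bounded sets, with $h(y^*+a)\ge h(y^*)$ for all $y^*\in K^+$ and $a\in\Gamma$. Then, for all $y^*\in K^+$ and $\varepsilon>0$, there is $u\in y^*+\Gamma$ with $\|u-y^*\|<\varepsilon$ at which $h$ is norm usc.*

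*Proof.* Put $u_0=y^*$ and $r_0=\varepsilon$. Given $u_n$ and $r_n>0$, let

$$\Sigma_n=\{u_n+a:a\in\Gamma,\ \|a\|<r_n\}.$$

Choose $u_{n+1}\in\Sigma_n$ with $h(u_{n+1})>\sup_{\Sigma_n}h-2^{-n}$, and define $r_{n+1}>0$ by

$$\|u_{n+1}-u_n\|=r_n-2r_{n+1}.$$

By telescoping, $\sum_{j\ge n}\|u_{j+1}-u_j\|\le r_n$. Hence $(u_n)$ converges to some $u$, and

$$u-u_n\in\Gamma,\qquad \|u-u_n\|\le(r_n-2r_{n+1})+r_{n+1}=r_n-r_{n+1}.$$

In particular $\|u-y^*\|<\varepsilon$.

Now let $v\in K^+$ satisfy $\kappa\|v-u\|<r_{n+1}$. By (3), $v+a'=u+a$ with $a,a'\in\Gamma$ and $\|a\|<r_{n+1}$. Then $u+a\in\Sigma_n$, and therefore

$$h(v)\le h(v+a')\le h(u_{n+1})+2^{-n}\le h(u)+2^{-n}.$$

As $n$ is arbitrary, $h$ is usc at $u$. □

**Lemma 3.** *If $V$ is not reflexive, there are a sequence $(b_n)_{n\ge1}$ in $B$, a weak\* cluster point $u\in B$ of it, and $\varphi\in V^*$ such that*

$$\varphi(b_n-u)\ge1\quad\forall n,\qquad\qquad \bigcap_{j\ge1}\overline{\operatorname{conv}}^{\,\|\cdot\|}\{b_n:n\ge j\}=\emptyset .$$

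*Proof.* The set $B$ is not weakly compact, since otherwise $\mathbb U$ would be. Šmulian's theorem states that a closed convex subset of a Banach space is weakly compact if every decreasing sequence of its nonempty closed convex subsets has a common point (Dunford and Schwartz, 1958, Theorem V.6.2). So $B$ contains nonempty norm closed convex sets $B_1\supset B_2\supset\cdots$ with empty intersection.

Pick $b_n\in B_n$ and a weak\* cluster point $u$ of $(b_n)$. Then $u\notin B_m$ for some $m$, and separation gives $\varphi\in V^*$ with $\varphi(b-u)\ge1$ on $B_m$. It remains to discard $b_1,\dots,b_{m-1}$ and renumber. □

## 3. The vector problem, its dual and their scalarizations

Let $S\subset Z$ be a closed convex cone and let $C\subset X$ be convex. Let $F:C\to Y$ be $K$-convex and let $G:C\to Z$ be $S$-convex. Proper mappings with infinite values are covered by replacing $C$ with $C\cap\operatorname{dom}F\cap\operatorname{dom}G$. Put $A=\{x\in C:G(x)\in-S\}$.

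Following Long and Mo (2020), the values of (VP) and of its Lagrange dual are

$$\operatorname{val}(\mathrm{VP})=\operatorname{WInf}F(A),\qquad \operatorname{val}(\mathrm{VP}^*)=\operatorname{WSup}\bigcup_{T\in\mathcal L_+(S,K)}\operatorname{WInf}(F+T\circ G)(C),$$

where $\mathcal L_+(S,K)$ consists of the continuous linear maps $T:Z\to Y$ with $T(S)\subset K$. The *characterizing set* is

$$\mathbb H=\bigcup_{x\in C}(G(x)+S)\times(F(x)+K).$$

For $y^*\in K^+$, the scalar primal and dual values are

$$p(y^*)=\inf_{x\in A}\langle y^*,F(x)\rangle,\qquad d(y^*)=\sup_{z^*\in S^+}\inf_{x\in C}\big(\langle y^*,F(x)\rangle+\langle z^*,G(x)\rangle\big).$$

**Standing assumptions.** *A "problem" always means a convex problem as above with $A\neq\emptyset$ and $d(y^*)>-\infty$ for all $y^*\in B$.*

The functions $p$ and $d$ are then finite, positively homogeneous and superadditive on $K^+$. They satisfy $d\le p\le\langle\cdot,F(x)\rangle$ for each $x\in A$, and $p$ is weak\* usc. When we write $E(d)$, $\Phi_d$ or $\bar d$, and likewise for $p$, we mean the restrictions to $B$.

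**Definition 1.** (VP) has a *weak zero duality gap* if $\operatorname{val}(\mathrm{VP})\cap\operatorname{val}(\mathrm{VP}^*)\ne\emptyset$, and a *strong zero duality gap* if these two sets are equal (Long and Mo, 2020). A functional $y^*\in K^+\setminus\{0\}$ is *exact* if $p(y^*)=d(y^*)$.

We regard $\pi=(y_1^*,\dots,y_m^*)\in B^m$ as a map $Y\to\mathbb R^m$. The *finite image* $(\mathrm{VP}_\pi)$ is the problem with objective $\pi\circ F$, ordering cone $\mathbb R^m_+$, and unchanged constraints. Its weights are the points $\lambda$ of the standard simplex, and its scalar values are $p(\sum\lambda_iy_i^*)$ and $d(\sum\lambda_iy_i^*)$.

The following is a scalar form of Propositions 4 and 5 of Long and Mo (2020). We give a direct proof.

**Proposition 1.** *One has $E(p)=\overline{F(A)+K}$ and*

$$\operatorname{val}(\mathrm{VP})=\operatorname{bd}E(p),\qquad\operatorname{val}(\mathrm{VP}^*)=\operatorname{bd}E(d).$$

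*Consequently:*

(i) $y\in\operatorname{val}(\mathrm{VP})\cap\operatorname{val}(\mathrm{VP}^*)$ *if and only if $y\in E(p)$ and $\Phi_d(y)=0$;*

(ii) *a strong zero duality gap is equivalent to $E(p)=E(d)$, and also to $p=\bar d$ on $B$.*

*Proof.* The set $F(A)+K$ is convex, and every functional bounded from below on it belongs to $K^+$. Separation gives $E(p)=\overline{F(A)+K}$, and the formula for $\operatorname{val}(\mathrm{VP})$ follows.

For $T\in\mathcal L_+(S,K)$ let $M_T=(F+T\circ G)(C)+\operatorname{int}K$, an open convex set, and put $L=\bigcup_T\operatorname{bd}M_T$. The formula for $\operatorname{val}(\mathrm{VP}^*)$ follows once we show that

$$L-\operatorname{int}K=Y\setminus E(d).$$

[$\subset$] Let $y\in\operatorname{bd}M_T$. Separation gives $y^*\in B$ with

$$\langle y^*,y\rangle\le\langle y^*,F(x)+T(G(x))\rangle\qquad\forall x\in C.$$

Since $y^*\circ T\in S^+$, we get $\langle y^*,y\rangle\le d(y^*)$. Hence $y-k\notin E(d)$ for all $k\in\operatorname{int}K$.

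[$\supset$] Let $y\notin E(d)$. There are $y^*\in B$ and $z^*\in S^+$ with $\langle y^*,y\rangle<\inf_C(y^*\circ F+z^*\circ G)$. For $T=\langle z^*,\cdot\rangle k_0$ this gives $y\notin\overline{M_T}$. On the other hand, $y+tk_0\in M_T$ for large $t$. So $y+tk_0\in\operatorname{bd}M_T$ for some $t>0$.

Assertion (i) follows from (2) and $\Phi_d\le\Phi_p$. Assertion (ii) follows from (2), Lemma 1(i) and $\bar p=p$. □

The positive results of Section 4 use the hypothesis

$$\text{(H)}\qquad F(C)\subset -ck_0+K\ \text{ for some } c\in\mathbb R,\quad\text{or}\quad Z\text{ is metrizable.}$$

Adding $tk_0$ to $F$ translates all value sets and adds $t\|y^*\|$ to both $p(y^*)$ and $d(y^*)$. It therefore changes none of the properties under study.

**Proposition 2.** *Assume* (H). *After adding a suitable multiple of $k_0$ to $F$, there is $w\in K^+$ such that*

$$\Gamma=\{b+\|b\|w:b\in K^+\}$$

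*is a norm closed convex cone satisfying* (3), *and $d\ge0$ on $\Gamma$. In particular,*

$$d(y^*+a)\ge d(y^*)\qquad\forall y^*\in K^+,\ a\in\Gamma. \tag{4}$$

*Proof.* We first find $w\in K^+$ such that $d$ is bounded from below on $w+B$. If $F$ is bounded from below, $w=0$ will do.

If $Z$ is metrizable, let $(N_n)$ be a decreasing base of neighborhoods of $0$ in $Z$, with polars $N_n^\circ$. Put

$$D_n=\{y^*\in B:\ y^*\circ F+z^*\circ G\ge-n\text{ on }C\text{ for some }z^*\in S^+\cap N_n^\circ\}.$$

Each $D_n$ is the projection of a weak\* compact set, so it is norm closed. These sets cover $B$ because $d$ is finite. By Baire's theorem, some $D_n$ has an interior point $w_0$ in $(B,\|\cdot\|)$. Then $(1-s)w_0+sB\subset D_n$ for some $s\in(0,1)$. For $w=(1-s)w_0/s$ we obtain $d\ge-n/s$ on $w+B$.

Adding a large multiple of $k_0$ to $F$ now makes $d$ nonnegative on $w+B$, and hence on $\Gamma$. Superadditivity gives (4).

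Finally, $\Gamma=J(K^+)$ for the operator $Jv=v+\langle v,k_0\rangle w$. This is an isomorphism of $V$, with inverse $v\mapsto v-\langle v,k_0\rangle w/(1+\|w\|)$. So $\Gamma$ is a closed convex cone, and (1) gives (3) with $\kappa=\|J\|\,\|J^{-1}\|$. □

We next construct problems with prescribed scalar values. The square root in part (ii) is the device from the classical duality gap example attributed to Duffin.

**Proposition 3.** *Let $0\le h_1\le h_2\le\dots\le c$ be concave weak\* usc functions on $B$. Put $h_\infty=\sup_nh_n$ and*

$$g(y)=\sum_{n\ge1}2^{-n}\,\Phi_{h_n}(y)_+ .$$

*Then $g:Y\to\mathbb R$ is continuous and convex, and the following hold.*

(i) *The problem $\operatorname{WInf}\{y:y\in K,\ g(y)\le0\}$ has feasible set $E(h_\infty)$ and satisfies $d=h_\infty$ on $B$. It has a strong zero duality gap and a closed characterizing set.*

(ii) *If $h$ is concave and weak\* usc with $h_\infty\le h\le c$, then the problem*

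$$\operatorname{WInf}\Big\{y:\ (y,\tau)\in K\times\mathbb R,\ \ g(y)+\sqrt{(\Phi_h(y)_+)^2+\tau^2}-\tau\le0\Big\}$$

*satisfies $p=h$ and $d=h_\infty$ on $B$.*

*Proof.* The functions $\Phi_{h_n}(\cdot)_+$ are convex, $1$-Lipschitz for $|\cdot|$, nonincreasing along $K$, and at most $c$ on $K$. The function $g$ inherits these properties.

(i) The feasible set is $\bigcap_nE(h_n)=E(h_\infty)$, and it contains $ck_0$. Let $y^*\in B$. For all $y$,

$$\langle y^*,y\rangle+2^ng(y)\ge\langle y^*,y\rangle+\Phi_{h_n}(y)\ge h_n(y^*),$$

so $d(y^*)\ge h_\infty(y^*)$. Conversely, $E(h_n)\subset K$ and $g\le c2^{-n}$ on $E(h_n)$. For $\lambda\ge0$, Lemma 1(i) therefore gives

$$\inf_{y\in K}\big(\langle y^*,y\rangle+\lambda g(y)\big)\le h_n(y^*)+\lambda c2^{-n}.$$

Letting $n\to\infty$ shows that $d(y^*)\le h_\infty(y^*)$.

By Proposition 1, $E(p)=E(h_\infty)=E(d)$, so the problem has a strong zero duality gap. Since $g$ is nonincreasing along $K$, we have $\mathbb H=\{(z,y):y\in K,\ z\ge g(y)\}$, which is closed.

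(ii) The term added to $g$ is convex, continuous and nonnegative. It vanishes exactly when $y\in E(h)$ and $\tau\ge0$. So the feasible set is $E(h)\times\mathbb R_+$, and $p=h$ by Lemma 1(i). For fixed $y$ the added term tends to $0$ as $\tau\to+\infty$. Hence $d$ is the same as in (i). □

In both constructions $Z=\mathbb R$ and the objective is bounded from below, so both alternatives in (H) hold.

## 4. Scalarization of zero duality gap

We begin with the reflexive case, taking the weak notion first.

**Theorem 1.** *Assume that $V$ is reflexive and that* (H) *holds. For $y_0\in\operatorname{val}(\mathrm{VP})$, the following are equivalent:*

(i) $y_0\in\operatorname{val}(\mathrm{VP}^*)$;

(ii) *there is $\pi\in B^2$ with $\pi(y_0)\in\operatorname{val}(\mathrm{VP}_\pi)\cap\operatorname{val}(\mathrm{VP}_\pi^*)$.*

*Proof.* Normalize $F$ as in Proposition 2, translating $y_0$ accordingly. Put $e(y^*)=d(y^*)-\langle y^*,y_0\rangle$. Since $y_0\in E(p)$, we have $d\le p\le\langle\cdot,y_0\rangle$, and so $e\le0$. By Proposition 1(i), statement (i) means that $\sup_Be=0$. Likewise, (ii) means that $e$ has supremum $0$ on some segment $[y_1^*,y_2^*]\subset B$. Thus (ii) implies (i).

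[(i)⟹(ii)] The sets $W_n=\{b\in B:e(b)>-1/n\}$ are nonempty, convex and decreasing. By reflexivity, their norm closures have a common point $y_1^*$. Choose $v_n\in W_n$ with $\|v_n-y_1^*\|\le4^{-n}$. By (3),

$$v_n-y_1^*=a_n-a_n',\qquad a_n,a_n'\in\Gamma,\quad\|a_n\|\le\kappa4^{-n}.$$

Let $a=\sum_n2^na_n\in\Gamma$ and $u_n=y_1^*+2^{-n}a$. Then

$$u_n-v_n=a_n'+(2^{-n}a-a_n)\in\Gamma,$$

so $d(u_n)\ge d(v_n)$ by (4). It follows that

$$0\ge e(u_n)\ge e(v_n)-\langle u_n-v_n,y_0\rangle\longrightarrow0 .$$

Write $a=\|a\|y_2^*$ with $y_2^*\in B$. The weights $u_n/\|u_n\|$ lie on $[y_1^*,y_2^*]$, and $e(u_n/\|u_n\|)\to0$. □

**Example 1.** One objective does not suffice in Theorem 1, even for $K=\mathbb R^2_+$. Apply Proposition 3(ii) with

$$h_n(\lambda)=\min\{1-\lambda_2,\ n\lambda_2\},\qquad h=1.$$

Then $p=1$, while $d(\lambda)=1-\lambda_2$ for $\lambda_2>0$ and $d(1,0)=0$. No weight is exact. Nevertheless, $(1,1)$ belongs to both value sets by Proposition 1(i).

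**Theorem 2.** *Assume that $V$ is reflexive and that* (H) *holds. The following are equivalent:*

(i) (VP) *has a strong zero duality gap;*

(ii) *for all $y^*\in K^+\setminus\{0\}$ and $\varepsilon>0$, there is $b\in K^+$ with $\|b\|<\varepsilon$ such that $y^*+b$ is exact.*

*Proof.* Normalize $F$ and choose $w$ and $\Gamma$ as in Proposition 2.

[(i)⟹(ii)] Lemma 2 applies to $d$. It gives $u=y^*+b$, with $b\in\Gamma\subset K^+$ and $\|b\|<\varepsilon$, at which $d$ is norm usc. By homogeneity, $d$ is also norm usc at the weight $\hat u=u/\|u\|$. Lemma 1(ii) and Proposition 1(ii) yield

$$d(\hat u)=\bar d(\hat u)=p(\hat u).$$

[(ii)⟹(i)] Let $y\in E(d)$, $y^*\in B$ and $\varepsilon>0$. Choose $b\in K^+$ with $\|b\|<\varepsilon$ such that $v=y^*+\varepsilon w+b$ is exact. We have

$$v=y^*+(b+\|b\|w)+(\varepsilon-\|b\|)w,$$

and $p\ge d\ge0$ on $\Gamma$. Superadditivity of $p$ gives

$$\langle v,y\rangle\ge d(v)=p(v)\ge p(y^*)-\varepsilon|p(w)|.$$

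Letting $\varepsilon\to0$, we get $\langle y^*,y\rangle\ge p(y^*)$. Hence $E(d)\subset E(p)$. The reverse inclusion always holds, and Proposition 1(ii) applies. □

By Long and Mo (2020, Theorem 2), statement (i) is equivalent to

$$\overline{\mathbb H\cap(\{0\}\times Y)}=\overline{\mathbb H}\cap(\{0\}\times Y).$$

Under its hypotheses, Theorem 2 thus expresses their qualification condition through scalar gaps alone. We now show that no nonreflexive cone allows this conclusion, even when $\mathbb H$ is closed.

**Theorem 3.** *Assume that $V$ is not reflexive.*

(i) *There is a continuous convex function $g:Y\to\mathbb R$ such that the problem*

$$\operatorname{WInf}\{y:y\in K,\ g(y)\le0\}$$

*has a closed characterizing set and a strong zero duality gap, while*

$$0\le d(y^*)<p(y^*)<+\infty\qquad\forall y^*\in K^+\setminus\{0\}.$$

(ii) *There is a problem, with an objective bounded from below and one continuous convex inequality constraint, that has a weak zero duality gap while none of its finite images has one.*

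*Proof.* Take $(b_n)$, $u$ and $\varphi$ from Lemma 3.

(i) *Step 1: the construction.* For $y^*\in B$ define

$$\alpha_n(y^*)=\max\Big\{\sum_{i=1}^nt_i:\ t\in\mathbb R^n_+,\ \ y^*-\sum_{i=1}^nt_i(b_i-u)\in B\Big\},$$

$$\beta_n(y^*)=\max\Big\{s\in[0,1]:\ y^*-\frac sn\,u\in K^+\Big\}. \tag{5}$$

If $t$ is admissible in the first formula, then $\sum_it_i(b_i-u)$ is a difference of two weights. Hence

$$\sum_it_i\le\varphi\Big(\sum_it_i(b_i-u)\Big)\le2\|\varphi\|.$$

The admissible pairs $(y^*,t)$ thus form a weak\* compact convex set containing $B\times\{0\}$. The same is true of the admissible pairs $(y^*,s)$. Consequently $\alpha_n$ and $\beta_n$ are well defined, nonnegative, concave and weak\* usc. They are also uniformly bounded and nondecreasing in $n$.

Let $\alpha=\sup_n\alpha_n$. The supremum of the $\beta_n$ is the characteristic function $\mathbf 1_U$ of

$$U=\{y^*\in B:\ y^*-tu\in K^+\text{ for some }t>0\}. \tag{6}$$

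Apply Proposition 3(i) to $h_n=\alpha_n+\beta_n$. The resulting problem has a closed characterizing set and a strong zero duality gap, and

$$d=\alpha+\mathbf 1_U,\qquad p=\bar d\qquad\text{on }B.$$

*Step 2: $\bar d(y^*)>d(y^*)$ for every $y^*\in B$.*

*Case 1: $y^*\in U$.* Choose $t>0$ with $y^*-2tu\in K^+$, and put $y_n^*=y^*+t(b_n-u)$. Then $y_n^*-tu\in K^+$ and $\langle y_n^*,k_0\rangle=1$, so $y_n^*\in U$.

Let $m\ge n$ and let $(t_1,\dots,t_m)$ be admissible for $\alpha_m(y^*)$. Increasing $t_n$ by $t$ makes it admissible for $\alpha_m(y_n^*)$. Hence $\alpha(y_n^*)\ge\alpha(y^*)+t$, and so $d(y_n^*)\ge d(y^*)+t$ for every $n$. Since $y^*$ is a weak\* cluster point of $(y_n^*)$, we conclude that

$$\bar d(y^*)\ge d(y^*)+t .$$

*Case 2: $y^*\notin U$.* Here $d(y^*)=\alpha(y^*)$. For $0<s<1$ the weight $(1-s)y^*+su$ belongs to $U$. As $\alpha$ is concave and nonnegative,

$$d\big((1-s)y^*+su\big)\ge(1-s)\alpha(y^*)+1 .$$

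Letting $s\to0$ gives $\bar d(y^*)\ge d(y^*)+1$. By homogeneity, (i) is proved.

(ii) With distances taken in $V$, define on $B$

$$\delta_n(y^*)=\sum_{j\ge1}2^{-j}\operatorname{dist}\big(y^*,\operatorname{conv}\{b_j,\dots,b_{j+n}\}\big).$$

The distance to a polytope $R$ is convex. It is weak\* lower semicontinuous because its sublevel sets $R+r\mathbb U$ are weak\* compact. So each $\delta_n:B\to[0,2]$ is convex and weak\* lower semicontinuous. The sequence decreases to

$$\delta(y^*)=\sum_{j\ge1}2^{-j}\operatorname{dist}\big(y^*,\operatorname{conv}\{b_i:i\ge j\}\big).$$

This function is norm continuous, and it is positive on $B$ by Lemma 3. Its infimum is $0$, since $\delta(b_i)\le2^{1-i}$.

Apply Proposition 3(ii) with $h_n=2-\delta_n$ and $h=2$. Then $p=2$ and $d=2-\delta$ on $B$. By Proposition 1(i), the point $2k_0$ belongs to both value sets.

Now let $\pi=(y_1^*,\dots,y_m^*)\in B^m$. On the norm compact set $\operatorname{conv}\{y_1^*,\dots,y_m^*\}$, the function $\delta$ has a minimum $\eta>0$. The scalar values $p_\pi,d_\pi$ of $(\mathrm{VP}_\pi)$ therefore satisfy $d_\pi\le p_\pi-\eta$ on the simplex. Hence $\Phi_{d_\pi}\le-\eta$ on $E(p_\pi)$. By Proposition 1(i), the primal and dual values of $(\mathrm{VP}_\pi)$ are disjoint. □

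Theorems 1–3 combine into our main result.

**Corollary 1.** *For a closed convex cone $K\subsetneq Y$ with nonempty interior, the following are equivalent:*

(i) *$V$ is reflexive;*

(ii) *every problem that satisfies* (H) *and has a strong zero duality gap has an exact weight;*

(iii) *every problem that satisfies* (H) *and has a weak zero duality gap has a finite image with a weak zero duality gap;*

(iv) *statement* (iii) *holds with images having two objectives.*

*The equivalences remain true if only objectives bounded from below are allowed, and also if in addition $Z=\mathbb R$. When $Y$ is a Banach space and $K$ is normal, the statements hold if and only if $Y$ is reflexive.*

**Remark 1.** The problem in Theorem 3(i) cannot be made to have scalar gaps bounded away from zero. Indeed, $p=\bar d$ implies $\sup_Bp=\sup_Bd$, and hence $\inf_B(p-d)=0$.

Nor can its vector dual have a solution. If a point $y$ of $\operatorname{val}(\mathrm{VP})$ belonged to $\operatorname{WInf}(F+T\circ G)(C)$, the proof of Proposition 1 would give a weight with $\langle y^*,y\rangle\le d(y^*)\le p(y^*)\le\langle y^*,y\rangle$. That weight would be exact.

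The next result shows that, in general, condition (ii) of Theorem 2 can be replaced neither by density nor by genericity of the exact weights.

**Proposition 4.** *Let $V$ be reflexive, and give $B$ the norm topology.*

(i) *Under* (H) *and a strong zero duality gap, every weight interior to $K^+$ in $V$ is exact.*

(ii) *Suppose that $V$ is separable and that $K^+$ has empty interior in $V$. Then some problem satisfying* (H) *has a strong zero duality gap and a meagre set of exact weights. Another has a residual set of exact weights and no strong zero duality gap.*

*Proof.* (i) Normalize $F$ as in Proposition 2. If $K^+$ has interior points, so does $\Gamma=J(K^+)$, and $d\ge0$ on $\Gamma$. A concave function bounded from below on a nonempty open set is continuous on the interior of its domain. Lemma 1(ii) and Proposition 1(ii) now give the claim.

(ii) Let $(O_j)$ be a countable base of nonempty open subsets of $B$. Consider the closed sets

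$$R_{j,n}=\{u\in B:\ v-u/n\in K^+\ \ \forall v\in O_j\}.$$

If $R_{j,n}$ had an interior point $u$, it would contain $(1-s)u+sB$ for some $s\in(0,1)$. For $v\in O_j$ this gives $v-\frac snB\subset K^+$, and hence $v+\frac sn\mathbb U\subset K^+$. This contradicts the assumption on $K^+$.

By Baire's theorem, some $u\in B$ lies in no $R_{j,n}$. For this $u$, each closed set $\{v\in B:v-u/n\in K^+\}$ has empty interior. So the set $U$ in (6) is meagre. It is also dense, since it contains $(1-s)B+su$ for every $s\in(0,1)$.

Define $\beta_n$ by (5). Proposition 3(i) with $h_n=\beta_n$ gives $d=\mathbf 1_U$ and $p=\bar d=1$, so the exact weights form $U$. Proposition 3(ii) with $h_n=0$ and $h=\beta_1$ gives $d=\bar d=0$ and $p=\beta_1\neq0$, so the exact weights form $B\setminus U$. □

Part (ii) applies, for instance, to $Y=\ell_2\times\mathbb R$ and $K=\{(y,r):\|y^-\|_2\le r\}$, where $y^-$ is the negative part of $y$. Here $K^+=\{(v,s):v\ge0,\ \|v\|_2\le s\}$ and $V=Y^*$.

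## 5. Two special cases: linear problems and order bounded problems

We first drop (H). Linear problems with infinitely many inequalities then defeat every cone for which $V$ is infinite-dimensional.

**Theorem 4.** *The following are equivalent:*

(i) $\dim V<\infty$;

(ii) *every problem with a strong zero duality gap has an exact weight;*

(iii) *statement* (ii) *holds for the problems in which $C=X=Y$, $F$ is the identity, and $G$ is continuous and affine.*

*Proof.* [(i)⟹(ii)] The finite concave function $d$ is continuous on the relative interior of $B$, which is nonempty. There $d=\bar d=p$.

[(ii)⟹(iii)] This is immediate.

[(iii)⟹(i)] Suppose that $\dim V=\infty$, and take a discontinuous linear functional $\psi$ on $V$. It is unbounded on $\mathbb U$, and hence on $B$. After a change of sign, there are $b_n\in B$ with $\psi(b_n)\ge n^2$. The function $h=-e^{-\psi}$ is concave and negative on $B$. Consider

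$$\operatorname{WInf}\{y\in Y:\ h(b)-\langle b,y\rangle\le0\ \ \forall b\in B\},$$

with $Z=\mathbb R^B$ in the product topology and $S=\mathbb R_+^B$. The elements of $S^+$ are the finitely supported nonnegative families $(\lambda_b)$. For $y^*\in B$ we therefore have

$$d(y^*)=\sup\Big\{\sum_b\lambda_bh(b):\ \lambda\in S^+,\ \sum_b\lambda_bb=y^*\Big\}=h(y^*).$$

The last equality holds because the constraint forces $\sum_b\lambda_b=1$ and $h$ is concave.

The weights $y_n^*=(1-\frac1n)y^*+\frac1nb_n$ converge to $y^*$, and $h(y_n^*)\to0$. Thus $\bar h=0$, and the feasible set is $E(h)=E(\bar h)=K$. We conclude that $p=\bar d=0$, whereas $d<0$ on $B$. This contradicts (iii). □

We next strengthen (H). Call a problem *order bounded* if $F(C)\subset cI$ for some $c>0$. A *point of continuity* of $B$ is a point at which the identity $(B,w^*)\to(B,\|\cdot\|)$ is continuous. See Deville *et al.* (1987) for the role of such points in convex analysis.

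**Theorem 5.** *Give $B$ the weak\* topology, and consider the statements:*

(i) *the points of continuity are dense in $B$;*

(ii) *for every order bounded problem with a strong zero duality gap, the exact weights are residual in $B$.*

*Then* (i) *implies* (ii). *If $B$ is metrizable, the two statements are equivalent.*

*Proof.* Let $O_n$ be the union of the open subsets of $B$ whose norm diameter is at most $1/n$. The points of continuity form the $G_\delta$ set $\bigcap_nO_n$.

[(i)⟹(ii)] If $F(C)\subset cI$, then $d$ is $c$-Lipschitz for the norm of $V$. It is therefore weak\* continuous at each point of continuity of $B$. At such a point $d=\bar d=p$.

[(ii)⟹(i)] Suppose that (i) fails. By Baire's theorem, some $O_n$ is not dense. Put $O=B\setminus\overline{O_n}$ and $\eta=1/(4n)$. Every nonempty open subset of $O$ has diameter greater than $4\eta$.

Let $(q_i)$ be a dense sequence in $B$, and consider

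$$\operatorname{WInf}\{y:y\in I,\ G(y)\le0\},\qquad G(y)=\sum_{i\ge1}2^{-i}\big(-\langle q_i,y\rangle\big)_+ .$$

The feasible set is $I\cap K$, so $p=0$. The multiplier $2^i$ shows that $d(q_i)=0$. Hence $\bar d=0$, and the problem has a strong zero duality gap.

Let $Q_N=\operatorname{conv}\{q_1,\dots,q_N\}+\eta\,\mathbb U$, a weak\* compact convex set. Suppose that $y^*\in B$ lies in no $Q_N$. For each $N$, separation gives $y\in Y$ with $|y|=1$ and

$$\langle y^*,y\rangle<m-\eta,\qquad\text{where } m=\min_{i\le N}\langle q_i,y\rangle\in[-1,1].$$

The point $y'=(y-mk_0)/2$ belongs to $I$, and it satisfies $G(y')\le2^{-N}$ and $\langle y^*,y'\rangle<-\eta/2$. Letting $N\to\infty$ for each fixed multiplier gives $d(y^*)\le-\eta/2$.

All exact weights therefore lie in $\bigcup_NQ_N$. This union is covered by countably many closed balls of radius $2\eta$. Each ball is weak\* closed and contains no nonempty open subset of $O$. So the exact weights are meagre in the nonempty open set $O$, and (ii) fails. □

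**Remark 2.** If $Y$ is an Asplund space, every nonempty bounded subset of $Y^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter (Namioka and Phelps, 1975). Statement (i) of Theorem 5 then holds for every normal $K$. Hence the problem in Theorem 3(i) cannot be made order bounded when $Y$ is, for example, the space of convergent sequences with its usual order.

In $C[0,1]$, by contrast, a single order bounded problem has a strong zero duality gap that no finite image retains even weakly.

**Example 2.** Let $Y=C[0,1]$ with the pointwise order and $k_0=1$, so that $B$ is the set of probability measures. Enumerate the rationals of $[0,1]$ as $(s_n)$, and consider

$$\operatorname{WInf}\Big\{y:\ \|y\|_\infty\le1,\ \ \sum_{n\ge1}2^{-n}\Big(-\frac1n-y(s_n)\Big)_+\le0\Big\}.$$

The feasible set is $\{y:0\le y\le1\}$, so $p=0$.

Let $\omega_N$ equal $1/n$ at $s_n$ for $n\le N$, and $1$ elsewhere. The multiplier $2^N$ gives $d(\mu)\ge-\int\omega_N\,d\mu$ for $\mu\in B$. Conversely, $-\omega_N$ is a pointwise limit of functions in the unit ball of $Y$ that agree with it at $s_1,\dots,s_N$. So a multiplier $\lambda$ gives at most $-\int\omega_N\,d\mu+\lambda2^{-N}$. Hence

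$$d(\mu)=-\int\omega\,d\mu<0,\qquad\text{where }\omega=\lim_N\omega_N .$$

Since $E(d)=\{y:y\ge-\omega\}=K=E(p)$, the problem has a strong zero duality gap. On the convex hull of finitely many weights, the affine function $d$ has a negative maximum. By Proposition 1(i), no finite image has a weak zero duality gap.
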